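# Mean integrated squared error of hard-thresholded wavelet density estimators averaged over the primary resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean integrated squared error (MISE) of a hard-thresholded wavelet density estimator is insensitive to the primary resolution throughout the oversmoothed range. We ask what happens when the estimator is averaged over one octave of that range. The wavelet has order $r$. The density is fixed, its $r$th derivative is piecewise Lipschitz and not identically zero, and its support is compact and excludes the origin of the grid. With the usual threshold, the MISE of the average is asymptotic to an explicit multiple of $n^{-2r/(2r+1)}(\log n)^{-1/(2r+1)}$, which is of smaller order than for the best single resolution. On a narrower range of resolutions we obtain a two-term formula in which the threshold plays the role of bandwidth. If the density has a jump, its minimum is of order $n^{-(2r+1)/(2r+2)}$. At the same resolutions and thresholds, averaging over translations leaves MISE of larger order than $n^{-2r/(2r+1)}$, provided the $r$th derivative varies sufficiently.

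## 1. Introduction

This paper concerns the effect of averaging a hard-thresholded wavelet density estimator over its primary resolution $p$. Hall and Patil (1995) allowed $p$ to be any positive number. For a wavelet of order $r$ and a piecewise smooth density, they showed that

$$\mathrm{MISE}\sim n^{-1}p+Cp^{-2r} \tag{1.1}$$

when $p$ is of larger order than $\delta^{-2/(2r+1)}$, where $\delta$ is the threshold. For smaller $p$, MISE levels off at the order $\delta^{4r/(2r+1)}$. We call this range of $p$ the *plateau*. With the usual threshold, of size $(n^{-1}\log n)^{1/2}$, the plateau lies a power of $\log n$ above the minimum of (1.1), which has order $n^{-2r/(2r+1)}$.

The estimators on the plateau have similar risks, but they are different estimators, because changing $p$ moves the grid. How good is their average?

We assume that the density $f$ has a piecewise Lipschitz $r$th derivative and a compact support not containing the origin. We show that the average is then better, by an order of magnitude, than the minimum of (1.1). When $p$ is of larger order than $\delta^{-1/(r+1)}$ and of smaller order than $\delta^{-2/(2r+1)}$, the counterpart of (1.1) is

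$$\mathrm{MISE}\sim An^{-1}\delta^{-2/(2r+1)}+B\delta^2, \tag{1.2}$$

with explicit constants $A$ and $B$. For the usual threshold the first term alone is correct, even for fixed $p$. The power of $\log n$ that was lost on the plateau thus becomes a gain.

The second term comes entirely from the points where smoothness fails. Jumps have no effect on (1.1), but each contributes to $B$ at least a fixed positive amount, however small the jump. When $A$ and $B$ are positive, the minimum of (1.2) has order $n^{-(2r+1)/(2r+2)}$. For the Haar wavelet this is $n^{-3/4}$, in place of $n^{-2/3}$.

The standard way to average a wavelet estimator is over translations of the grid, or "cycle spinning" [Coifman and Donoho (1995)]. For hard thresholding on the plateau this is not enough. If $f^{(r)}$ varies sufficiently, and $\delta$ lies in a range that includes both the usual threshold and the minimizer of (1.2), the cycle-spun estimator has MISE of larger order than $n^{-2r/(2r+1)}$.

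Earlier work on the primary resolution has dealt with choosing it [Hall and Nason (1997), Hall and Penev (2001)]. Block thresholding removes the logarithmic penalty and returns the rate to $n^{-2r/(2r+1)}$ [Hall, Kerkyacharian and Picard (1998)]. It is well known that averaging over the grid cancels the leading bias of a *linear* estimator; see Scott (1985) and Coifman and Donoho (1995). Liu and Moulin (2003) bound the reduction in risk available from averaging over transformations. Bühlmann and Yu (2002) analyze, for bagging, how averaging smooths a hard decision. We know of no earlier asymptotic risk formula for a hard-thresholded estimator averaged over dilations.

Our results concern a fixed density, a given wavelet and nonrandom smoothing parameters. They use one more derivative than (1.1), and they are not minimax statements: a wavelet of higher order could also exploit that derivative. Section 2 states the results and Section 3 proves them.

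## 2. Main results

**2.1. Summary.** Section 2.2 defines the estimators and lists our conditions. Section 2.3 gives the first term of (1.2) and a pointwise limit law. Section 2.4 identifies the second term, and Section 2.5 treats averaging over translations.

**2.2. Wavelets and averaged estimators.** Let $\phi$ and $\psi$ be the real father and mother wavelets of an orthonormal multiresolution analysis, with $\int\phi=1$. Suppose that both are bounded and vanish outside $[-v,v]$, where $v\ge1$, and that $\psi$ has at most finitely many discontinuities. Suppose also that, for some $r\ge1$,

$$\int y^l\psi(y)\,dy=0\quad(0\le l<r),\qquad \kappa=(r!)^{-1}\int y^r\psi(y)\,dy\ne0 .$$

The Haar and Daubechies wavelets qualify.

Let $X_1,\dots,X_n$ be independent with density $f$. For $a>0$ and real $t$, put

$$\psi_{a,t}(x)=a^{1/2}\psi\{a(x-t)\},\qquad b(a,t)=\int f\psi_{a,t},\qquad \hat b(a,t)=n^{-1}\sum_{i}\psi_{a,t}(X_i).$$

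Write $T(u)=uI(|u|>\delta)$, $p_i=2^ip$, $\phi_j(x)=p^{1/2}\phi(px-j)$ and $\hat b_j=n^{-1}\sum_i\phi_j(X_i)$. The estimator of Hall and Patil is

$$\hat f_p=\sum_j\hat b_j\phi_j+\sum_{i=0}^{q-1}\sum_jT\{\hat b(p_i,j/p_i)\}\,\psi_{p_i,j/p_i}.$$

Holding $q$ and $\delta$ fixed, we study

$$\bar f=\lambda\int_p^{2p}\hat f_a\,\frac{da}{a},\qquad \lambda=1/\log 2 .$$

We impose the following conditions throughout.

**(F)** There are points $0<x_1<\dots<x_N$ such that $f$ vanishes outside $[x_1,x_N]$, and $f^{(r)}$ exists and is Lipschitz on each $(x_k,x_{k+1})$.

**(S)** The parameters $p\ge1$, $\delta$ and $Q=2^qp$ satisfy

$$\delta\to0,\qquad \delta\ge c_0(n^{-1}\log n)^{1/2},\qquad p^{2r+1}\delta^2\to0,$$
$$n^{(2r+1)/(2r+2)}=o(Q),\qquad Q=o(n/\log n),$$

where $c_0>2\{r(\sup f)/(2r+1)\}^{1/2}$.

The bound on $c_0$ is that of Hall and Patil. The condition $p^{2r+1}\delta^2\to0$ places $p$ on the plateau, and allows it to be fixed. We take $x_1>0$ because dilation does not move the grid at the origin. This can be arranged by the choice of origin.

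**2.3. The leading term.** Define

$$\rho(u)=\int\psi(y)\psi(y+u)\,dy,\qquad \bar\rho(u)=\int_0^1\rho(tu)\,dt,\qquad K=\lambda\Big(\bar\rho+\frac{2\rho}{2r+1}\Big).$$

Since $\rho$ is even and integrates to zero, $K$ vanishes outside $[-2v,2v]$. Put

$$V=n^{-1}\delta^{-2/(2r+1)},\qquad A=\Big(\int K^2\Big)\int f\,|\kappa f^{(r)}|^{2/(2r+1)},$$
$$\Delta=\delta^2\log(1/\delta)+\delta^2\int_{x_1}^{x_N}\min\big\{\delta^{-2/(2r+3)},|f^{(r)}|^{-1}\big\}.$$

The constant $A$ is positive unless $f^{(r)}$ vanishes on every piece.

**THEOREM 2.1.** *Assume the conditions of Section 2.2.*

(i) *We have $\int E(\bar f-f)^2=O(V+\Delta)$. If $\Delta=o(V)$, then*

$$\int E(\bar f-f)^2=AV+o(V). \tag{2.1}$$

(ii) *If $\delta^2=o(V)$, if $x$ is none of the $x_k$, and if $f(x)f^{(r)}(x)\ne0$, then $V^{-1/2}\{\bar f(x)-f(x)\}$ is asymptotically normal with mean zero and variance $f(x)|\kappa f^{(r)}(x)|^{2/(2r+1)}\int K^2$.*

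**REMARK 2.1** (The usual threshold). Always $\Delta=O(\delta^{(4r+4)/(2r+3)})$. Hence, if $\delta=c_0(n^{-1}\log n)^{1/2}$, both (2.1) and part (ii) apply, and

$$V=c_0^{-2/(2r+1)}\,n^{-2r/(2r+1)}(\log n)^{-1/(2r+1)}.$$

This holds for $p=1$, so no resolution has to be selected.

**REMARK 2.2** (Larger thresholds with fixed $p$). Suppose that, on $[x_1,x_N]$, $|f^{(r)}|$ is at least a constant multiple of the distance to some finite set. Then $\Delta=O\{\delta^2\log(1/\delta)\}$. Taking $p=1$ and $\delta=(n\log n)^{-(2r+1)/(4r+4)}$ gives MISE of order at most $n^{-(2r+1)/(2r+2)}(\log n)^{1/(2r+2)}$.

**REMARK 2.3** (Intuition). Near a smooth point $x$, the true coefficients exceed the threshold up to the resolution

$$a_*(x)=\{|\kappa f^{(r)}(x)|/\delta\}^{2/(2r+1)}.$$

To first order the discarded coefficients do not depend on the position of the grid, so their contribution averages to a multiple of $\int\psi=0$. Noise in the retained coefficients produces the term $\bar\rho$ in $K$. Noise also moves the resolution at which the threshold is crossed. The displacement is linear in the noise, and it produces the term in $\rho$. Thus $\bar f$ fluctuates like a kernel estimator with kernel $K$ and local bandwidth $1/a_*(x)$.

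**REMARK 2.4** (Finite averages). Draw $k_n$ resolutions from the density $\lambda/a$ on $[p,2p]$, independently of each other and of the data, and average the corresponding estimators. By the bias–variance identity, the resulting MISE exceeds that of $\bar f$ by at most $k_n^{-1}\sup_a\int E(\hat f_a-f)^2$. This is $O(k_n^{-1}n\delta^2V)$; see Step 1 below. With the usual threshold, (2.1) is therefore preserved as soon as $k_n/\log n\to\infty$.

**2.4. Effects of discontinuities.** For $1\le k\le N$ and $0\le l\le r$, define

$$c_{kl}(s)=(l!)^{-1}\int f^{(l)}(x_k\pm)\,(u+s)^l\psi(u)\,du,$$

where the one-sided limit is taken according to the sign of $u+s$. Let $E_{kl}$ be the set of $s$ for which $l$ is the smallest index with $c_{kl}(s)\ne0$. Put

$$R_{kl}(a,s)=c_{kl}(s)\,a^{-l-1/2}\,I\{s\in E_{kl},\ |c_{kl}(s)|\le a^{l+1/2}\},$$
$$N_{kl}(w)=\lambda\int_0^{2v/|w|}a^{-1/2}\int\psi(aw-s)R_{kl}(a,s)\,ds\,da,\qquad B=\sum_{k=1}^N\sum_{l=0}^r\int N_{kl}^2 .$$

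The function $N_{kl}$ is the limiting shape of the error near $x_k$, on the spatial scale $\delta^{2/(2l+1)}$.

**THEOREM 2.2.** *Assume the conditions of Section 2.2, and that $p^{r+1}\delta\to\infty$. Then $B<\infty$ and*

$$\int E(\bar f-f)^2=AV+B\delta^2+o(V+\delta^2). \tag{2.2}$$

**PROPOSITION 2.1.** *There is a constant $B_0>0$, depending only on $\psi$, such that $\int N_{k0}^2=B_0$ whenever $f$ has a jump at $x_k$. In particular, $B$ is at least $B_0$ times the number of jumps.*

**REMARK 2.5** (The optimal threshold). If $A,B>0$, then $AV+B\delta^2$ is minimized by

$$\delta=\Big\{\frac{A}{(2r+1)Bn}\Big\}^{(2r+1)/(4r+4)},$$

and its minimum is

$$(2r+2)\,B^{1/(2r+2)}\Big\{\frac{A}{(2r+1)n}\Big\}^{(2r+1)/(2r+2)}.$$

The best threshold therefore exceeds the noise level $n^{-1/2}$ by the factor $n^{1/(4r+4)}$, up to a constant.

**2.5. Averaging over translations.** Let $\hat f_{p,\theta}$ be $\hat f_p$ with the origin of the grid moved to $\theta$. The cycle-spun estimator is $\tilde f=p\int_0^{1/p}\hat f_{p,\theta}\,d\theta$.

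**THEOREM 2.3.** *Assume the conditions of Section 2.2, and that $\delta=o(n^{-(2r+1)/(4r+6)})$. Suppose there is a closed interval, containing no $x_k$, on which $f$ and $|f^{(r)}|$ are positive and $\max|f^{(r)}|>2^{r+1/2}\min|f^{(r)}|$. Then, for some $c>0$ and all large $n$,*

$$\int E(\tilde f-f)^2\ge c\,n^{-1/2}\delta^{(2r-1)/(2r+1)}=c\,(n\delta^2)^{1/2}V .$$

**REMARK 2.6** (Translations and dilations compared). The bound increases with $\delta$, so it is at least a multiple of $n^{-2r/(2r+1)}(\log n)^{(2r-1)/(4r+2)}$. The reason is that translation leaves the set of resolutions discrete. Where $a_*(x)$ is close to one of them, noise switches a whole level on or off. The theorem makes no assertion about values of $p$ beyond the plateau.

## 3. Proofs of Theorems 2.1–2.3 and Proposition 2.1

**PROOF OF THEOREMS 2.1 AND 2.2.** There are six steps. We write $C$ for a positive constant that may change between appearances. For a random variable $Y$ we put $\|Y\|=(EY^2)^{1/2}$, and we use Minkowski's inequality without comment. Let $d(x)=\min_k|x-x_k|$, and

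$$\gamma=r+\tfrac12,\quad \sigma=n^{-1/2},\quad \varepsilon=\sigma/\delta,\quad L_l=\delta^{-2/(2l+1)},\quad L=L_r,\quad M=L_{r+1}.$$

Then $\varepsilon\to0$, $V=\sigma^2L$, $p+M=o(L)$ and $L=o(Q)$. Since $V^{2r+1}\delta^2=n^{-(2r+1)}$, we also have $Q^{-1}=o(V+\delta^2)$.

*Step 1. Preliminary reductions.* Put $z=\hat b-b$ and $U(u)=u-T(u)$. By Rosenthal's inequality, $E|z|^\nu\le C_\nu\sigma^\nu$ for each $\nu\ge2$, uniformly in $t$ and $a\le Q$. For a small constant $\alpha\in(0,\frac12)$, write

$$T(\hat b)-b=D_0+e,\qquad e=D_1+D_2-U(b),$$

where

$$D_0=T(\hat b)I(|b|\le\alpha\delta),\qquad D_1=zI(|b|>\delta),$$
$$D_2=\hat b\,\{I(|\hat b|>\delta)-I(|b|>\delta)\}\,I(|b|>\alpha\delta).$$

If $D_2\ne0$, then $|z|\ge\big||b|-\delta\big|$ and $|\hat b|\le\delta+|z|$. Hölder's inequality and the eighth moment bound give

$$\|D_1\|\le C\sigma I(|b|>\delta),\qquad \|D_2\|\le C\delta\,\omega\,I(|b|>\alpha\delta),\qquad \omega=\Big(1+\frac{||b|-\delta|}{\sigma}\Big)^{-2}. \tag{3.1}$$

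In particular,

$$\|e\|\le C\min(\delta,|b|). \tag{3.2}$$

If $D_0\ne0$, then $|D_0|\le2|z|$ and $|z|>u_0=(1-\alpha)c_0(n^{-1}\log n)^{1/2}$. Since $Q^{1/2}u_0\to0$, Bernstein's inequality gives

$$P(|z|>u_0)\le n^{-(1-\alpha)^2c_0^2/(2\sup f)+o(1)}.$$

Take $\alpha$ sufficiently small. By Hölder's inequality with a high moment, $Q\|D_0\|^2\le Cn^{-2r/(2r+1)-\eta}$ for some $\eta>0$. This is $o(V)$ when $n\delta^2\le(\log n)^2$. When $n\delta^2>(\log n)^2$, we may replace $c_0$ by an arbitrarily large constant and obtain the bound $O(n^{-1})$. In either case, uniformly in $t$ and $a\le Q$,

$$Q\|D_0\|^2=o(V). \tag{3.3}$$

The intervals $[p_i,2p_i]$, $0\le i<q$, tile $[p,Q]$. Hence

$$\bar f(x)-f(x)=\xi(x)+\zeta(x)+\lambda\int_p^Qa^{-1/2}\sum_j\psi(ax-j)\,(D_0+e)(a,j/a)\,da .$$

Here $\xi$ is the averaged stochastic error of the father wavelet terms. The function $\zeta$ is the averaged error of projecting $f$ at resolutions between $Q$ and $2Q$. All terms vanish outside a fixed compact set.

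We have $\|\xi(x)\|^2\le Cp/n=o(V)$. By (3.3), the term in $D_0$ also has second moment $o(V)$, uniformly in $x$. The projections reproduce constants, so $|\zeta(x)|\le C/Q$ if $d(x)>2v/Q$, and $|\zeta|\le C$ elsewhere. Thus $\int\zeta^2=O(Q^{-1})=o(V+\delta^2)$.

Fix $a_0\ge1$ so that $8v/a_0$ is smaller than every gap $x_{k+1}-x_k$. By (3.2), resolutions $a<a_0$ contribute at most $C\delta$ in norm at each $x$. This is admissible in Theorem 2.1, and in Theorem 2.2 such resolutions are absent. We may therefore assume that $p\ge a_0$, and it remains to study

$$W(x)=\lambda\int_p^Qa^{-1/2}\sum_j\psi(ax-j)\,e(a,j/a)\,da .$$

We note in passing that resolution $a$ has $O(a)$ coefficients of size $O(a^{-\gamma})$ and $O(1)$ further coefficients of size $O(a^{-1/2})$. Parseval's identity, (3.2) and (3.3) then give $\int E(\hat f_a-f)^2=O(\delta^2L)$ uniformly in $a\in[p,2p]$. This is the bound used in Remark 2.4.

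*Step 2. Representation by Riemann sums.* For $x>0$, let $m=m_{x,y}$ be the measure with mass $1/x$ at each point $(j+y)/x$, $j\in\mathbb Z$. The substitution $y=ax-j$ shows that

$$\int\sum_jh(a,ax-j)\,da=\int\!\!\int h(a,y)\,m_{x,y}(da)\,dy . \tag{3.4}$$

If $x\ge x_1$ and $h$ is monotone on an interval $\mathcal J$, then

$$\Big|\int_{\mathcal J}h\,dm-\int_{\mathcal J}h\,da\Big|\le C\sup_{\mathcal J}|h| . \tag{3.5}$$

Write $W=W_N+W_F$, where the near part $W_N$ comes from $a\le2v/d(x)$ and the far part $W_F$ from $a>2v/d(x)$. The far part vanishes unless $x_1<x<x_N$. For such $x$, put $p(x)=\max\{p,2v/d(x)\}$ and

$$\langle h\rangle=\lambda\int\psi(y)\int_{(p(x),Q)}a^{-1/2}h(a,x-y/a)\,m_{x,y}(da)\,dy .$$

By (3.4), $W_F(x)=\langle D_1\rangle+\langle D_2\rangle-\langle U(b)\rangle$.

The wavelets occurring here are supported within the piece containing $x$. Taylor expansion about $x$ gives a constant $C_1\ge1$ such that

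$$|b(a,x-y/a)-b^0|\le C_1a^{-\gamma-1},\qquad b^0=\kappa f^{(r)}(x)\,a^{-\gamma}. \tag{3.6}$$

The essential point is that $b^0$ does not depend on $y$, while $\int\psi=0$.

*Step 3. Bounds for the far part.* Put $G=|\kappa f^{(r)}(x)|$, so that $a_*=(G/\delta)^{1/\gamma}$, and let

$$S(x)=\min(\delta M^{1/2},\ \delta G^{-1/2},\ p^{-r-1}).$$

Note that $\delta M^{1/2}=M^{-r-1}$ and $(a_*/M)^\gamma=GM$. We claim that, uniformly in $x$,

$$|\langle U(b)\rangle|\le CS(x),\qquad \|\langle D_1\rangle\|+\|\langle D_2\rangle\|\le C\sigma a_*^{1/2}+CS(x). \tag{3.7}$$

Suppose first that $GM\le4C_1$, and put $a_1=5C_1M/\alpha$. The range $a<a_1$ is empty unless $p<a_1$. In that case it contributes at most $C\delta M^{1/2}\le CS(x)$ to each term.

For $a\ge a_1$, (3.6) gives $|b|\le\alpha\delta$, so that $D_1=D_2=0$ and $U(b)=b$. The contribution of $b-b^0$ is at most $C\max(p,a_1)^{-r-1}\le CS(x)$. The contribution of $b^0$ would vanish if $m$ were Lebesgue measure. By (3.5), it obeys the same bound.

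Suppose now that $GM>4C_1$, and put $a_1=4C_1/G$, so that $a_1<M<a_*$. The range $a\le a_1$ is empty unless $p<a_1$, and then it contributes at most $C\delta G^{-1/2}\le CS(x)$ to each term.

For $a>a_1$ we have $|b/b^0-1|\le C_1/(Ga)\le\frac14$ and $|b^0|=\delta(a_*/a)^\gamma$. Hence $|b|\ge2\delta$ for $a<a_*/2$, while $|b|\le\delta/2$ for $a>2a_*$, and $|b|\le\alpha\delta$ for $a>Ca_*$. Moreover,

$$|b|=\delta(a_*/a)^\gamma+O\{\delta/(Ga_*)\}\qquad(a_*/2\le a\le2a_*). \tag{3.8}$$

Let $\mathcal E$ be the part of $[a_*/2,2a_*]$ on which $|a-a_*|\le C/G$, with $C$ large. Outside $\mathcal E$, $I(|b|>\delta)=I(a<a_*)$. On the rest of $[a_*/2,2a_*]$,

$$\big||b|-\delta\big|\ge C^{-1}\delta\,|a-a_*|/a_* . \tag{3.9}$$

Since $G$ is bounded, $m(\mathcal E)\le C/G$. So $\mathcal E$ contributes to each term at most $C\delta a_*^{-1/2}/G=Ca_*^{-r-1}$, and contributes nothing if $p>2a_*$.

Outside $\mathcal E$, $|U(b)-U(b^0)|\le C_1a^{-\gamma-1}I(a\ge a_*)$. This contributes at most $C\max(p,a_*)^{-r-1}$. The same bound holds for $U(b^0)=b^0I(a\ge a_*)$, by (3.5) and $\int\psi=0$. All these bounds are at most $CS(x)$, because $a_*>M$ and

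$$a_*^{-r-1}=\delta G^{-1/2}(Ga_*)^{-1/2}\le\delta G^{-1/2}.$$

By (3.1), the contribution of $D_1$ from $a>a_1$ has norm at most $C\sigma a_*^{1/2}$. Outside $[a_*/2,2a_*]$ we have $\omega\le C\varepsilon^2$, and inside we apply (3.9) and (3.5). It follows that, for any $H\ge0$, the part of $\langle D_2\rangle$ coming from $|a-a_*|\ge H\varepsilon a_*$ has norm at most

$$C\sigma a_*^{1/2}\{\varepsilon+(1+H)^{-1}\}+CS(x). \tag{3.10}$$

Taking $H=0$ completes the proof of (3.7).

*Step 4. Linearization of the far part.* Write $z_a=z(a,x-y/a)$, and define

$$\Lambda(x)=\lambda\int\psi(y)\Big(\int_0^{a_*}a^{-1/2}z_a\,da+\gamma^{-1}a_*^{1/2}z_{a_*}\Big)dy,$$

with $\Lambda(x)=0$ where $G=0$ or $x\notin(x_1,x_N)$. Since $\int\psi(y)a^{-1/2}\psi_{a,x-y/a}(w)\,dy=\rho\{a(w-x)\}$,

$$\Lambda(x)=n^{-1}\sum_{i=1}^n\big[a_*K\{a_*(X_i-x)\}-Ea_*K\{a_*(X_i-x)\}\big]. \tag{3.11}$$

Thus $E\Lambda(x)=0$ and $E\Lambda(x)^2\le CV$. For each $x$ with $d(x)>0$, $E\Lambda(x)^2/V\to f(x)G^{1/\gamma}\int K^2$. By bounded convergence,

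$$\int E\Lambda^2=AV+o(V). \tag{3.12}$$

We shall show that, for each fixed $x\in(x_1,x_N)$ with $d(x)>0$,

$$\|W_F(x)-\Lambda(x)\|\le CS(x)+o(V^{1/2}+\delta), \tag{3.13}$$

where $C$ does not depend on $x$. If $G=0$, this follows from (3.7). It also follows from (3.7) along any subsequence on which $\varepsilon L$ is bounded, since then $V^{1/2}=\delta\varepsilon L^{1/2}=o(\delta)$. We may therefore assume that $G>0$ and $\varepsilon a_*\to\infty$. For large $n$, the second case of Step 3 applies, and $p(x)=o(a_*)$, $a_*=o(Q)$.

Dilation is continuous in $L^2$, so

$$\|z_a-z_{a'}\|=o(\sigma)\quad\text{as }a'/a\to1,\text{ uniformly in }|y|\le v. \tag{3.14}$$

Consider $D_1$. Resolutions below $\eta a_*$ contribute at most $C\sigma(\eta a_*)^{1/2}$, under either $m$ or Lebesgue measure. On $[\eta a_*,a_*]$, (3.14) allows $m$ to be replaced by Lebesgue measure with error $o(\sigma a_*^{1/2})$. The set $\mathcal E$ contributes $o(\sigma a_*^{1/2})$. Letting $\eta\downarrow0$, we see that $\langle D_1\rangle$ equals the first term of $\Lambda(x)$, up to $o(V^{1/2})$ in norm.

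Now consider $D_2$. By symmetry we may assume $b^0>0$. Fix $H$, write $a=a_*(1+\varepsilon u)$ with $|u|\le H$, and put $Z=z_{a_*}/\sigma$. By (3.8), (3.14) and $\varepsilon a_*\to\infty$,

$$b=\delta-\sigma\{\gamma u+o(1)\},\qquad \hat b=\delta+\sigma(Z-\gamma u+\theta),$$

where $\|\theta\|\to0$ uniformly in $u$ and $y$. For any $\eta>0$ and large $n$, therefore, $D_2$ differs from $\delta\{I(Z>\gamma u)-I(u<0)\}$ by at most

$$|\hat b-\delta|+2\delta\big\{I(|Z-\gamma u|\le\eta)+I(|\gamma u|\le\eta)+I(|\theta|>\eta)+I(\hat b<-\delta)\big\}.$$

Whatever the value of $Z$, the first two indicators are supported on sets of $m$-measure at most $C\eta\varepsilon a_*+C$. The other terms have norm $o(\delta)$, and the whole window has measure $O(\varepsilon a_*)$. Let $Z_H$ denote $Z$ truncated at $\pm\gamma H$. Using (3.5) and letting $\eta\downarrow0$, we obtain

$$\Big\|\int_{|u|\le H}a^{-1/2}D_2\,dm-\gamma^{-1}\sigma a_*^{1/2}Z_H\Big\|=o(\sigma a_*^{1/2}).$$

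The fourth moment bound gives $\|Z-Z_H\|\le C/H$. Combining this with (3.10) and letting $H\to\infty$ identifies the second term of $\Lambda(x)$. This proves (3.13).

By (3.7), the last term in (3.13) is at most $CV^{1/2}$, uniformly in $x$. Bounded convergence now yields

$$\int E(W_F-\Lambda)^2\le C\int_{x_1}^{x_N}S^2+o(V+\delta^2). \tag{3.15}$$

*Step 5. The near part.* For a function $h(a,s)$, put $s_j=j-ax_k$ and

$$\mathcal N_kh(w)=\lambda\int_0^{2v/|w|}a^{-1/2}\sum_j\psi(aw-s_j)\,h(a,s_j)\,da .$$

Then $W_N(x)=\sum_k\mathcal N_ke_k(x-x_k)$, where $e_k(a,s)=e(a,x_k+s/a)I(p<a<Q)$. The summands have disjoint supports, and only values $|s_j|\le3v$ occur.

We use Hardy's inequality, $\int_0^\infty(X^{-1}\int_0^Xg)^2dX\le4\int_0^\infty g^2$, with $X=2v/|w|$. Together with (3.4), it gives

$$\int(\mathcal N_kh)^2\le C\int_{-3v}^{3v}\int a^{-1}h(a,s)^2\,m_{x_k,-s}(da)\,ds . \tag{3.16}$$

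The same inequality holds with the sum over $j$ replaced by an integral over $s$, and $m$ by Lebesgue measure. Since $\int a^{-1}R_{kl}^2\,da\le1$, that version shows that $B<\infty$.

By (3.2), $\|e_k\|\le C\min(\delta,a^{-1/2})$. Hence

$$\int EW_N^2=O\{\delta^2\log(1/\delta)\}. \tag{3.17}$$

For the rest of this step, assume that $p^{r+1}\delta\to\infty$. Then $p\to\infty$ and $p^{-\gamma-1}=o(\delta)$. Fix $k$ and omit it from the notation where convenient. One-sided Taylor expansion gives, uniformly in $|s|\le3v$,

$$b(a,x_k+s/a)=\Pi_s(a)+O(a^{-\gamma-1}),\qquad \Pi_s(a)=\sum_{l=0}^rc_l(s)\,a^{-l-1/2}. \tag{3.18}$$

We need a bound that is uniform in the coefficients. For any $\Pi(a)=\sum_{l=0}^rc_la^{-l-1/2}$ and any $\eta>0$,

$$\int_{a\ge1}a^{-1}I(\eta/2<|\Pi|\le\eta)\,dm\le C,\qquad \int_{a\ge1}a^{-1}\Pi^2I(|\Pi|\le\eta)\,dm\le C\eta^2. \tag{3.19}$$

To prove this, note that $\Pi$ is a polynomial in $a^{-1/2}$ of degree at most $2r+1$, with no constant term. So the set $\{\eta/2<|\Pi|\le\eta\}$ consists of a bounded number of intervals. If $\Theta\Pi(a)=\Pi(\beta a)$, then $\prod_{l=0}^r(\Theta-\beta^{-l-1/2})$ annihilates $\Pi$. For a large $\beta$ depending only on $r$, it follows that

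$$|\Pi(\beta^{r+1}a)|\le\tfrac12\max_{0\le i\le r}|\Pi(\beta^ia)| .$$

Thus none of the intervals contains both $a$ and $\beta^{r+1}a$. The first bound in (3.19) follows from (3.5). The second follows by summing over $\eta,\eta/2,\eta/4,\dots$.

Define

$$R_l^\delta(a,s)=\delta R_{kl}(a/L_l,s)\,I(a>p),\qquad R^\delta=\sum_lR_l^\delta .$$

For $s\in E_{kl}$ and $a>p$, this means that $R^\delta=U\{c_l(s)a^{-l-1/2}\}$. We claim that

$$\int E\{\mathcal N_k(e_k+R^\delta)\}^2=o(V+\delta^2). \tag{3.20}$$

Apply (3.16). The range $a\ge Q$ contributes $O(Q^{-1})$. The term $D_1$, and the term $D_2$ outside the band $\delta/2\le|b|\le2\delta$, have norm at most $C\sigma I(a\le C\delta^{-2})$. They contribute $O\{\sigma^2\log(1/\delta)\}=o(V)$. What remains is at most $C\delta^2\int_{-3v}^{3v}F_n(s)\,ds$, where

$$F_n(s)=\int_{a>p}a^{-1}\Big[\omega^2I(\delta/2\le|b|\le2\delta)+\delta^{-2}\{U(b)-R^\delta\}^2\Big]dm .$$

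By (3.18) and (3.19), $F_n$ is uniformly bounded. It suffices to show that $F_n(s)\to0$ for each $s$.

If every $c_l(s)$ vanishes, the band is eventually empty and $F_n(s)=O(\delta^{-2}p^{-2\gamma-2})\to0$. If $s\in E_{kl}$, then $b=c_l(s)a^{-l-1/2}\{1+o(1)\}$ uniformly in $a>p$. Put $\tau=\{|c_l(s)|/\delta\}^{2/(2l+1)}$, which tends to infinity. Outside $|a/\tau-1|\le\eta$, we have $\omega\to0$ and $U(b)=R^\delta\{1+o(1)\}$, uniformly. The excluded interval contributes $O(\eta)+o(1)$. Hence $F_n(s)\to0$, and (3.20) follows.

Next, by (3.4) and a change of scale,

$$\frac{\mathcal N_kR_l^\delta(w/L_l)}{\delta L_l^{1/2}}=\lambda\int\!\!\int_{p/L_l<a\le2v/|w|}a^{-1/2}\psi(aw-s)R_{kl}(a,s)\,m_{L_lx_k,-s}(da)\,ds . \tag{3.21}$$

The mesh of this measure tends to zero, and $p/L_l\to0$. We show that (3.21) converges to $N_{kl}$ in $L^2(dw)$.

First restrict $R_{kl}$ to the set where $|c_l(s)|\ge\eta$ and $a\le1/\eta$. The integrand is then bounded, piecewise continuous in $a$, and supported in a compact subset of $a>0$. The variable $w$ is confined to a bounded set. The Riemann sums converge for each $(s,w)$ with $w\ne0$, and bounded convergence applies.

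By (3.16), (3.19) and the Lebesgue version of (3.16), the discarded part has squared $L^2$ norm at most

$$C\big[\eta+\operatorname{meas}\{|s|\le3v:0<|c_l(s)|<\eta\}\big],$$

both in (3.21) and in $N_{kl}$. This tends to zero with $\eta$, which proves the convergence.

For $l\ne l'$, the ratio $L_l/L_{l'}$ tends to zero or infinity. The corresponding normalized dilates of $N_{kl}$ and $N_{kl'}$ are therefore asymptotically orthogonal. Summing over $k$, we obtain a nonrandom function $g_n$ such that

$$\int E(W_N-g_n)^2=o(V+\delta^2),\qquad \int g_n^2=B\delta^2+o(\delta^2). \tag{3.22}$$

*Step 6. Conclusion.* We have $\int_{x_1}^{x_N}S^2\le C\Delta$. By Step 1, (3.15) and (3.17),

$$\int E(\bar f-f-\Lambda)^2=o(V)+O(\Delta).$$

Together with (3.12), this gives Theorem 2.1(i).

At a point $x$ as in Theorem 2.1(ii), both $S(x)$ and $\|W_N(x)\|$ are $O(\delta)$. Step 1 and (3.13) then give $\|\bar f(x)-f(x)-\Lambda(x)\|=o(V^{1/2})$. Since $a_*/n\to0$, Lyapunov's theorem applies to (3.11). This proves part (ii).

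Under the conditions of Theorem 2.2, $\int_{x_1}^{x_N}S^2\le Cp^{-2r-2}=o(\delta^2)$. By Step 1, (3.15) and (3.22),

$$\int E(\bar f-f-\Lambda-g_n)^2=o(V+\delta^2).$$

Since $E\Lambda=0$, we have $\int E(\Lambda+g_n)^2=\int E\Lambda^2+\int g_n^2$. Formula (2.2) follows. $\square$

**PROOF OF PROPOSITION 2.1.** If the jump has size $J$, then $c_{k0}=J\Psi$, where $\Psi(s)=\int_{-s}^\infty\psi$ vanishes outside $[-v,v]$. The substitution $a\mapsto J^2a$ gives $N_{k0}(w)=JN(J^2w)$, where

$$N(w)=\lambda\int_0^\infty a^{-1}\int\psi(aw-s)\,\Psi(s)\,I\{\Psi(s)^2\le a\}\,ds\,da .$$

Hence $\int N_{k0}^2=\int N^2$, which we call $B_0$. We must show that it is positive.

Let $\tau=\sup\Psi^2$. For $a\le\tau$, the inner integral is continuous in $w$ and bounded by $Ca^{1/2}$. This range therefore contributes a continuous function of $w$. For $a>\tau$, the inner integral equals $\int_0^{aw}\rho=aw\,\bar\rho(aw)$. This range contributes

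$$\lambda\,\mathrm{sgn}(w)\int_{\tau|w|}^\infty\bar\rho .$$

If $\mathcal F\psi$ denotes the Fourier transform of $\psi$, Fourier inversion gives $\int_{-\infty}^\infty\bar\rho=\int_0^\infty t^{-1}|\mathcal F\psi(t)|^2dt>0$. Thus $N$ has unequal one-sided limits at zero, and $B_0>0$. $\square$

**PROOF OF THEOREM 2.3.** The condition on $\delta$ says that $\varepsilon L\to\infty$. Let $\mathcal I$ be the interval in the statement. On $\mathcal I$, the ratio of the largest to the smallest value of $a_*$ exceeds 2. So, for large $n$, there are $x^{(n)}\in\mathcal I$ and $0\le i<q$ with $a_*(x^{(n)})=p_i$. The set $\mathcal I_n=\{x\in\mathcal I:|x-x^{(n)}|\le\varepsilon\}$ has length at least $\varepsilon$. Since $\varepsilon\delta^2L=n^{-1/2}\delta^{(2r-1)/(2r+1)}$, it suffices to prove that

$$\liminf_{n\to\infty}\ \inf_{x\in\mathcal I_n}(\delta^2p_i)^{-1}E\{\tilde f(x)-f(x)\}^2>0. \tag{3.23}$$

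As in Step 1, uniformly on $\mathcal I$,

$$\tilde f(x)-f(x)=\sum_{j=0}^{q-1}p_j^{1/2}\int\psi(y)\,e(p_j,x-y/p_j)\,dy,$$

up to an error of norm $o(\delta L^{1/2})$.

Take $x\in\mathcal I_n$. Levels with $p_j\le C$ contribute $O(\delta)$. At the other levels with $j\ne i$, (3.6) shows that $|b|/\delta$ is bounded away from 1. There $D_1$ and $D_2$ contribute $O(\sigma L^{1/2})$ in total. The term $U(b)$ vanishes for $j<i$ and equals $b$ for $j>i$. By (3.6) and $\int\psi=0$, it contributes $O(L^{-r-1})$. All these quantities are $o(\delta L^{1/2})$, so only level $i$ matters.

Assume, without loss of generality, that $b^0>0$ on $\mathcal I$. Since $f^{(r)}$ is Lipschitz and $\varepsilon L\to\infty$, at level $i$ we have $b=\delta+\sigma\{u_n(x)+o(1)\}$, uniformly in $y$, where $u_n$ is bounded on $\mathcal I_n$. Consequently,

$$e/\delta=I\{z/\sigma>-u_n(x)+o(1)\}-1,$$

up to an error of norm $o(1)$. The constant $-1$ integrates to zero against $\psi$.

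Take any sequence of points $x\in\mathcal I_n$. Pass to a subsequence along which $x\to x_\infty$ and $u_n(x)\to u$. The values of $z/\sigma$ at $y$ and $y'$ are asymptotically bivariate normal, with variances $f(x_\infty)$ and correlation $\rho(y-y')$. Let $\Phi(\varrho)$ be the probability that two centered normal variables with this variance and correlation $\varrho$ both exceed $-u$. By bounded convergence, the normalized second moment in (3.23) tends to

$$\int\!\!\int\psi(y)\psi(y')\,\Phi\{\rho(y-y')\}\,dy\,dy'=\int\rho(t)\big[\Phi\{\rho(t)\}-\Phi(0)\big]dt,$$

where we have used $\int\rho=0$.

The function $\Phi$ is strictly increasing, its derivative on $(-1,1)$ being a bivariate normal density [Plackett (1954)]. The last integrand is therefore positive wherever $\rho\ne0$. This proves (3.23). $\square$
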